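# On Gaussian Inference in Preconditioned Walk-Summable Models without the Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation with vector nodes converges whenever some block-diagonal preconditioner makes the precision matrix walk-summable. It does not need to know the preconditioner, but it can be slow and its covariances are inexact. We show that deciding whether such a preconditioner exists is NP-hard, already for nodes of size two. Our main result is that fast and accurate inference does not require one. Suppose that a $k\times k$ precision matrix with $m$ nonzero entries is within a spectral factor $\gamma$ of an unknown preconditioned walk-summable matrix, and has polynomial condition number after block-diagonal scaling. If the nodes have bounded size and $\gamma=k^{o(1)}$, a randomized algorithm computes the means and a sample to inverse-polynomial accuracy, and all marginal covariance matrices to any fixed relative accuracy, in $mk^{o(1)}$ real arithmetic operations. For nodes of size $k^{o(1)}$ the cost is $k^{2+o(1)}$, which is almost linear for dense inputs. The proof rests on the fact that such a model, observed in noise of any level, remains close to a sum of convex pairwise terms.

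**Keywords:** Gaussian distributions, walk-summability, higher-dimensional marginals, preconditioning, linear solvers

## 1. Introduction

Consider a Gaussian vector $\mathbf X:k\times1$ with precision matrix $S$ and potential vector $b$, whose variables are divided into $p$ clusters of sizes $d_1,\dots,d_p\le d$. The marginal of cluster $i$ is determined by the $i$th subvector of $\mu=S^{-1}b$ and the $i$th diagonal block of $S^{-1}$. We ask how quickly these quantities can be computed.

Gaussian belief propagation (GaBP) returns exact means when it converges (Weiss and Freeman, 2001), and it converges on walk-summable models (Malioutov et al., 2006). Kamper et al. (2019) study its version with one node per cluster, GaBP-m, and prove convergence under the following condition.

**Definition 1 (Preconditioned walk-summability)** *Scale a precision matrix to have unit diagonal and write it as $I-\tilde R$. Its walk-sum radius is the spectral radius $\rho(|\tilde R|)$, where the absolute value is entrywise. It is walk-summable if this radius is below one. A valid preconditioner is a matrix $\Lambda$ that is block-diagonal with respect to the clusters, with symmetric positive definite blocks. We call $S$ preconditioned walk-summable if $\Lambda S\Lambda$ is walk-summable for some valid $\Lambda$.*

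Kamper et al. observe that GaBP-m commutes with this change of variables. It therefore profits from the best $\Lambda$ without being given it, and they leave the selection of $\Lambda$ open. However, their iteration bound grows at least like $(1-\rho)^{-1}$ as the radius $\rho$ approaches one, and the error in the covariances persists at convergence.

A different line of work gives much faster algorithms when the structure is visible. Symmetric diagonally dominant systems can be solved in nearly linear time (Spielman and Teng, 2014). So can block diagonally dominant systems (Kyng et al., 2016), and systems that become diagonally dominant after an unknown *diagonal* scaling (Ahmadinejad et al., 2019). The closest work to ours is that of Jambulapati et al. (2023). For a matrix within a spectral factor $\gamma$ of an unknown graph Laplacian, they recover a Laplacian preconditioner in $\tilde O(\gamma^2k^2)$ time by semidefinite programming.

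None of these results allows an unknown basis in each cluster. The natural convex relaxation is the cone of sums of positive semidefinite terms that each involve two clusters. Approximating $S$ in that cone does not yield a solver, because systems in the cone are essentially as hard as general sparse systems, even for $d=2$ (Kyng and Zhang, 2017). To our knowledge, the best available bounds for Definition 1 were those of general-purpose methods. Examples are about $(1-\rho)^{-1/2}$ steps of block-scaled conjugate gradients, or about $mk$ operations for $m$ nonzero entries (see Kelner, 2026, for the bit complexity).

This paper establishes two results.

1. **Inference does not need the preconditioner** (Theorem 1). For bounded $d$ and polynomial conditioning, the means, samples and marginal covariances to fixed accuracy cost $mk^{o(1)}$ operations. It suffices that $S$ be within a factor $k^{o(1)}$ of an unknown model, possibly dense, from a class strictly larger than that of Definition 1. Nodes of size $k^{o(1)}$ are handled in $k^{2+o(1)}$ operations.
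2. **Finding the preconditioner is NP-hard** (Theorem 2). This holds for $d=2$, even when a preconditioner with radius bounded away from one is promised.

The algorithm is centralized and does not pass messages along the graph. Several of its tools are borrowed. Decreasing diagonal shifts and sketched matrix multiplicative weights (Arora and Kale, 2007) are both used by Jambulapati et al. (2023). A recursion with few, widely spaced levels appears in Cohen et al. (2017), and our search for pairs uses locality-sensitive hashing (Indyk and Motwani, 1998). The new step is to approximate the model in the pairwise cone separately at each noise level. Each approximation is well conditioned, so the hardness of that cone is never met.

## 2. Preliminaries

### 2.1. Notation and Cost Model

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_S^2=x'Sx$. Subscripts $i,j$ refer to clusters, and $\preceq$ is the positive semidefinite order. Precision matrices are positive definite. We write $D$ for the block-diagonal part of $S$, and assume $k\ge16$ and $p\ge2$.

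Costs count exact operations on real numbers, including comparisons, rounding, elementary functions and the generation of uniform or Gaussian variates. "With high probability" means with probability at least $1-k^{-C}$ for any prescribed constant $C$.

### 2.2. Cluster Walk-summability

We work with a condition that does not refer to a basis.

**Definition 2 (Cluster walk-summability)** *Put $K_{ij}=-S_{ii}^{-1}S_{ij}$ for $i\ne j$, and $K_{ii}=0$. The precision matrix $S$ is cluster walk-summable if*

$$\sum_{n\ge1}\ \sum_{i_0,\dots,i_n}\|K_{i_0i_1}K_{i_1i_2}\cdots K_{i_{n-1}i_n}\|<\infty .$$

**Lemma 1** *Cluster walk-summability is invariant under $S\mapsto\Lambda'S\Lambda$ for invertible block-diagonal $\Lambda$. Every preconditioned walk-summable matrix is cluster walk-summable.*

**Proof** The change of variables replaces $K_{ij}$ by $\Lambda_{ii}^{-1}K_{ij}\Lambda_{jj}$, and the inner factors cancel along a walk. This proves invariance.

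We may therefore assume $S=I-\tilde R$ with $\rho(|\tilde R|)<1$. Split $\tilde R=R_0+R_1$ into its parts within and between clusters. Then $K=(I-R_0)^{-1}R_1$, so that, entrywise,

$$\sum_{n\ge0}|K|^n\le\sum_{n\ge0}\Big(\sum_{l\ge0}|R_0|^l|R_1|\Big)^n\le\sum_{n\ge0}|\tilde R|^n<\infty .$$

A spectral norm is at most the sum of the absolute entries, and the result follows. ■

By submultiplicativity, Definition 2 also holds when the $p\times p$ matrix of gains $\|S_{ii}^{-1/2}S_{ij}S_{jj}^{-1/2}\|$, $i\ne j$, has spectral radius below one. That block condition is used, for example, by Ranasinghe and de Abreu (2026). Watanabe (2026, Section 13.8) compares Definition 1 with a different condition, which governs the covariance equations.

### 2.3. Pairwise Matrices

**Definition 3 (Pairwise matrix)** *A pair vector is a vector supported on at most two clusters. A matrix is pairwise if it is a finite sum of terms $zz'$ with each $z$ a pair vector.*

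The two clusters need not be adjacent in the graph of $S$. Pairwise matrices are the block factor-width-two matrices of Zheng et al. (2019). They form a closed convex cone, since the generators of trace one form a compact set.

### 2.4. Two Standard Tools

*Gaussian embedding* (Vershynin, 2018, Theorem 4.6.1). Let $\Omega:q\times k$ have independent standard Gaussian entries. Fix a subspace of dimension at most $2d$ and $0<\epsilon\le1/2$. For a suitable $q=O((d+\log k)/\epsilon^2)$, with high probability every $y$ in the subspace satisfies

$$(1-\epsilon)\|y\|^2\le\|\Omega y\|^2/q\le(1+\epsilon)\|y\|^2. \tag{1}$$

*Richardson iteration.* For $A\succ0$ and symmetric $Y$, write $Y\approx_\tau A^{-1}$ if $\|I-A^{1/2}YA^{1/2}\|\le\tau$. Summing a geometric series shows that

$$Y\approx_{1-\theta}A^{-1}\quad\Longrightarrow\quad\sum_{l=0}^{n-1}(I-YA)^lY\approx_{e^{-\theta n}}A^{-1}. \tag{2}$$

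The sum is symmetric. Applying it takes $n$ products with each of $Y$ and $A$.

## 3. Walk-summable Models Observed in Noise

### 3.1. Pairwise Structure at Every Noise Level

Add to $\mathbf X$ independent Gaussian noise with precision $\delta D$, where $\delta>0$. The sum has precision $\delta T_\delta(S)$, where

$$T_\delta(S)=(\delta S^{-1}+D^{-1})^{-1}.$$

This matrix is usually dense. The next lemma is the structural fact behind the algorithm.

**Lemma 2** *If $S$ is cluster walk-summable, then $S\preceq2D$ and $T_\delta(S)$ is pairwise for every $\delta>0$.*

**Proof** Both claims are invariant under block-diagonal changes of variables, so take $D=I$ and $S=I-R$. On $\mathbb R^{d_i}$ define the norm

$$\|a\|_i=\|a\|+\sum_{n\ge1}\sum_{i_1,\dots,i_n}\|R_{i_ni_{n-1}}\cdots R_{i_1i}\,a\| .$$

It satisfies $\sum_j\|R_{ji}a\|_j\le\|a\|_i$. Thus $R$ is a contraction for the norm $\sum_i\|x_i\|_i$ on $\mathbb R^k$. Its eigenvalues lie in $[-1,1]$, which gives $S\preceq2I$.

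We have $T_\delta(S)=I-F$, where $F=\sum_{n\ge0}\delta(1+\delta)^{-n-1}R^n$. This is a convex combination of contractions, so

$$\sum_i\|F_{ij}a\|_i\le\|a\|_j\qquad\text{for all } j \text{ and } a. \tag{3}$$

By duality, it suffices to prove $\operatorname{tr}(FY)\le\operatorname{tr}Y$ for each symmetric $Y$ that is nonnegative on pair vectors. Every principal submatrix of such a $Y$ on two clusters is positive semidefinite. Hence $Y_{ij}=Y_{ii}^{1/2}C_{ij}Y_{jj}^{1/2}$, with $\|C_{ij}\|\le1$, $C_{ji}=C_{ij}'$ and $C_{ii}=I$.

On tuples $W=(W_i:d_i\times d_i)$ define

$$\Phi(W)_i=\sum_jF_{ij}W_jC_{ji},\qquad \nu(W)=\sum_i\mathbb E\|W_ig_i\|_i ,$$

where $g_i$ is standard Gaussian in $\mathbb R^{d_i}$. The function $\nu$ is a norm, and $\Phi$ is self-adjoint for the inner product $\sum_i\operatorname{tr}(W_i'\tilde W_i)$.

The vector $g_j$ is distributed as $C_{ji}g_i$ plus an independent centered Gaussian vector. Jensen's inequality and (3) therefore give

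$$\nu(\Phi(W))\le\sum_{i,j}\mathbb E\|F_{ij}W_jg_j\|_i\le\nu(W).$$

So the eigenvalues of $\Phi$ lie in $[-1,1]$. For $W_i=Y_{ii}^{1/2}$ we conclude that

$$\operatorname{tr}(FY)=\langle W,\Phi(W)\rangle\le\langle W,W\rangle=\operatorname{tr}Y. \qquad ■$$

### 3.2. Recovery of a Pairwise Approximation

Lemma 2 does not say which pairs of clusters, or which directions inside them, occur. The following lemma finds adequate substitutes. Its proof is in Appendix A.

**Lemma 3** *Let $r\ge2$ and $\gamma\ge1$ be at most $k^{O(1)}$. Suppose that $I/r\preceq H\preceq I$ and that $B\preceq H\preceq\gamma B$ for an unknown pairwise $B$. With high probability, one can construct a symmetric operator $M$ with*

$$H^{-1}/\alpha_0\preceq M\preceq H^{-1},\qquad \alpha_0=O(\gamma\log^4k).$$

*For some $\Pi=(\gamma rd\log k)^{O(1)}$, the construction uses $\Pi$ products with $H$ and either*

*(a) $k\Pi^d$ other operations, provided $d\le3\ln k$, or*

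*(b) $k^2\Pi$ other operations, for any $d$.*

*Applying $M$ takes $k\Pi$ operations and no products with $H$.*

The condition number $r$ affects the cost but not the quality $\alpha_0$. This is what allows the recursion below to take large steps.

## 4. Inference without the Preconditioner

**Theorem 1** *Suppose we are given a precision matrix $S$ with $m$ nonzero entries, its clusters, and numbers $\gamma\ge1$ and $\kappa\ge2$. Assume that $S\succeq D/\kappa$ and that*

$$S_*\preceq S\preceq\gamma S_*$$

*for some unknown cluster walk-summable $S_*$. Put $\zeta=\ln(\gamma\ln k)$, and let $\mathcal T$ be either of*

$$\text{(a)}\ \ m\exp\!\Big(O\big(d\zeta+\sqrt{d\zeta\ln\kappa}\big)\Big),\qquad\text{(b)}\ \ k^2d^{O(1)}\exp\!\Big(O\big(\zeta+\sqrt{\zeta\ln\kappa}\big)\Big).$$

*For $0<\epsilon\le1/2$, a randomized algorithm does the following with high probability.*

1. *Given $b$, it returns $\hat\mu$ with $\|\hat\mu-\mu\|_S\le\epsilon\|\mu\|_S$, in $\mathcal T\log(1/\epsilon)$ operations.*
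2. *It draws independent samples from $N(0,\hat\Sigma)$, where $\hat\Sigma\approx_\epsilon S^{-1}$, in $\mathcal T\log^3(1/\epsilon)$ operations each.*
3. *It returns matrices $\hat\Sigma_i$ with $(1-\epsilon)(S^{-1})_{ii}\preceq\hat\Sigma_i\preceq(1+\epsilon)(S^{-1})_{ii}$ for all $i$, in $\mathcal T\epsilon^{-2}\log^3(1/\epsilon)$ operations.*

When $\kappa=k^{O(1)}$, bound (a) is $mk^{o(1)}$ if $d\zeta=o(\log k)$, and bound (b) is $k^{2+o(1)}$ if $d\gamma=k^{o(1)}$. Sections 4.1 to 4.3 prove the theorem.

### 4.1. Recursion over Noise Levels

If the expression inside $O(\cdot)$ in the chosen exponent exceeds $3\ln k$, a Cholesky factorization of $S$ meets the bounds. We assume that it does not. In case (a) this gives $d\le3\ln k$.

Cholesky factorizations of the diagonal blocks reduce the problem to $D=I$. This preserves the hypotheses and the error criteria, and a product with $S$ now costs $O(m+kd)$. The block-diagonal part $D_*$ of $S_*$ satisfies $D_*\preceq I\preceq\gamma D_*$. By Lemma 2, and because inversion reverses the order,

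$$I/\kappa\preceq S\preceq2\gamma I,\qquad T_\delta(S_*)\preceq T_\delta(S)\preceq\gamma T_\delta(S_*). \tag{4}$$

Fix $\alpha=O(\gamma\log^4k)$ that is at least $16\gamma$ and at least twice the value of $\alpha_0$ for the parameter $2\gamma$. For a number $r\ge\alpha$ chosen later, set

$$\tau=\frac1{8\alpha r},\qquad \eta_\ell=\frac{2\gamma}{\tau}\,r^{-\ell},\qquad G_\ell=(S+\eta_\ell I)^{-1}.$$

Let $L$ be the first index with $\eta_L\le1/\kappa$. Since $\eta_0\le r^3$, we have $L\le4+\ln\kappa/\ln r$.

We construct operators $Z_\ell\approx_\tau G_\ell$ for $\ell=0,\dots,L$. By (4), we may take $Z_0=I/\eta_0$. Suppose that $Z=Z_{\ell-1}$ is available, and write $G=G_{\ell-1}$ and $c=\eta_{\ell-1}-\eta_\ell$. Define

$$H=(S+\eta_\ell I)G=I-cG=\Big(1-\frac1r\Big)T_{\eta_{\ell-1}}(S)+\frac1rI .$$

Then $I/r\preceq H\preceq I$, and the resolvent identity becomes

$$G_\ell=G+c\,GH^{-1}G. \tag{5}$$

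By Lemma 2 and (4), the matrix $B=(1-1/r)T_{\eta_{\ell-1}}(S_*)+I/r$ is pairwise and satisfies $B\preceq H\preceq\gamma B$.

We can multiply by $\tilde H=I-cZ$. Since $cG\preceq I\preceq rH$, we have $\frac78H\preceq\tilde H\preceq\frac98H$. Also $\tilde H\preceq I$. Lemma 3 therefore applies to $\tilde H$, with parameters $2r$ and $2\gamma$. Multiplying its output by $7/8$ gives an operator $M$ with

$$H^{-1}/\alpha\preceq M\preceq H^{-1}.$$

Put $Y=Z+cZMZ$ and $Y_0=G+cGMG$. By (5), $G_\ell/\alpha\preceq Y_0\preceq G_\ell$. To compare $Y$ with $Y_0$, write $Z=G^{1/2}(I+E)G^{1/2}$ and $\bar M=cG^{1/2}MG^{1/2}$. Then $\|E\|\le\tau$, $\|\bar M\|\le r$, and

$$\|G^{-1/2}(Y-Y_0)G^{-1/2}\|=\|E+E\bar M+\bar ME+E\bar ME\|\le4\tau r=\frac1{2\alpha}.$$

Since $G\preceq G_\ell$, it follows that

$$\frac1{2\alpha}G_\ell\preceq Y\preceq\Big(1+\frac1{2\alpha}\Big)G_\ell .$$

We obtain $Z_\ell\approx_\tau G_\ell$ from (2), using $n=\lceil2\alpha\ln(1/\tau)\rceil$ steps.

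### 4.2. Cost of the Recursion

An application of $Z_\ell$ calls $Z_{\ell-1}$ at most $2n$ times, and uses $n$ products with each of $M$ and $S$. Every $Z_\ell$ can thus be applied in $O((3n)^L(m+k\Pi))$ operations. Constructing a level takes $\Pi$ such applications, together with the extra work in Lemma 3.

In case (a), choose $\ln r=\max\{\ln\alpha,\sqrt{\zeta\ln\kappa/d}\}$. Then $r=k^{O(1)}$, $n=e^{O(\zeta)}$ and $\Pi=r^{O(1)}$. The total cost is $m\exp(O(\zeta L+d\ln r))$, which is bound (a).

In case (b), choose $\ln r=\max\{\ln\alpha,\sqrt{\zeta\ln\kappa}\}$. The total is $k^2d^{O(1)}\exp(O(\zeta L+\ln r))$, which is bound (b).

In both cases a union bound covers the $L$ uses of Lemma 3. Further factors polynomial in $r$, $d$ and $\log\kappa$ do not change the form of $\mathcal T$.

### 4.3. Means, Samples and Covariances

For $0\le t\le\eta_0$ there is a level $\ell$ with

$$\tfrac12(S+\eta_\ell I)\preceq S+tI\preceq r(S+\eta_\ell I).$$

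Then (2) applies to $S+tI$ with $Y=Z_\ell/(2r)$ and $\theta=1/(8r)$. For $t>\eta_0$ it applies with $Y=I/(2t)$. Hence, for every $t\ge0$, we can apply an operator $Z(t)\approx_\epsilon(S+tI)^{-1}$ in $\mathcal T\log(1/\epsilon)$ operations. Taking $t=0$ proves part 1.

For sampling we use a standard quadrature for the inverse square root (compare Bonito and Pasciak, 2015). For $x>0$ and $0<h\le1$,

$$\frac{2h}{\pi}\sum_{l\in\mathbb Z}\frac{e^{lh}}{x+e^{2lh}}=\frac{h}{\pi\sqrt x}\sum_{l\in\mathbb Z}\operatorname{sech}\big(lh-\tfrac12\ln x\big)=\frac{1+O(e^{-\pi^2/h})}{\sqrt x}.$$

The last step is Poisson summation, since $\operatorname{sech}$ has Fourier transform $\pi\operatorname{sech}(\pi\omega/2)$. The terms decay exponentially, so $O(\log^2(\gamma\kappa/\epsilon_1))$ of them give relative error $\epsilon_1/3$ on $[1/\kappa,2\gamma]$.

Substitute $S$ for $x$, and replace each inverse by $Z(e^{2lh})$ with accuracy $\epsilon_1/3$. The weights are positive, so this gives an operator $W\approx_{\epsilon_1}S^{-1/2}$. For $\epsilon_1=\epsilon/(3\sqrt{2\gamma\kappa})$ we get $\|S^{1/2}W-I\|\le\epsilon/3$, and hence $W^2\approx_\epsilon S^{-1}$. Applying $W$ to standard Gaussian vectors proves part 2.

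For part 3, draw $O((d+\log k)/\epsilon^2)$ samples with accuracy $\epsilon/3$, and form their empirical second moments on each cluster. Apply (1), with accuracy $\epsilon/3$, to the image under $W$ of each cluster's coordinate subspace. This completes the proof of Theorem 1. ■

### 4.4. Preconditioned Walk-summable Inputs

**Corollary 1** *Fix $d$. Suppose we are given $\rho<1$ such that some unknown valid preconditioner has walk-sum radius at most $\rho$. Then the conclusions of Theorem 1 hold with*

$$\mathcal T=m(\log k)^{O(1)}\exp\Big(O\Big(\sqrt{\log\tfrac2{1-\rho}\,\log\log k}\Big)\Big).$$

**Proof** By Lemma 1 we may take $\gamma=1$. In the preconditioned coordinates with unit diagonal, $S\succeq(1-\rho)I$ and $D\preceq2I$. The resulting inequality $S\succeq(1-\rho)D/2$ also holds in the original coordinates, so we may take $\kappa=2/(1-\rho)$. ■

## 5. Hardness of Finding the Preconditioner

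For $d=1$, Definition 1 can be checked by testing one matrix for positive definiteness. The situation changes at $d=2$. The proof of the following theorem is in Appendix B.

**Theorem 2** *There is a constant $c_0>0$ such that, given a rational precision matrix $S$ with clusters of size at most two, it is NP-hard to distinguish the following cases.*

1. *For some valid preconditioner $\Lambda$, the matrix $\Lambda S\Lambda$ has walk-sum radius at most $1-c_0$.*
2. *No invertible block-diagonal $\Lambda$ makes $\Lambda'S\Lambda$ walk-summable.*

*This remains true when $S$ is required to be cluster walk-summable.*

A proposed rational preconditioner can be checked in polynomial time. So, unless P = NP, no polynomial-time algorithm finds a preconditioner that achieves walk-summability on every instance of the first kind. The instances of the second kind show that Definition 2 is strictly weaker than Definition 1.

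## 6. Conclusion

Preconditioned walk-summability is NP-hard to recognize. Nevertheless, for small nodes and polynomial conditioning, it is enough for inference in almost linear time, and so is spectral proximity to it. Like GaBP-m, the algorithm never sees the preconditioner. Unlike GaBP-m, it gives marginal covariances of any requested accuracy.

The bounds are asymptotic and assume exact arithmetic, and we make no claim about practical speed. Bound (a) is exponential in $d$, while bound (b) does not benefit from sparsity. Theorem 2 does not exclude finding a basis in which $S$ is only spectrally close to a walk-summable matrix. We also leave open whether the overhead in Theorem 1 can be made polylogarithmic for fixed $d\ge2$ and $\gamma$.

## Appendix A. Proofs Leading to Lemma 3

We first find a pairwise matrix that is large against one low-rank form and small against another.

**Lemma 4** *Let $U,V:q\times k$, where $q=O(d+\log k)$, and let $\|U\|_F^2+\|V\|_F^2\le\sigma^2$ with $\sigma\ge2$. Suppose that some pairwise $B\preceq I$ has $\operatorname{tr}(UBU')\ge4$ and $\operatorname{tr}(VBV')\le1$. Without knowing $B$, one can compute with high probability a pairwise matrix $A$, as a sum of $O(p\log k)$ terms, such that*

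$$\operatorname{tr}(UAU')\ge1/\chi,\qquad\operatorname{tr}(VAV')\le\chi,\qquad\|A\|\le12d(2+\log_2k).$$

*Here $1\le\chi=O(\log^2k)$. The cost is (a) $k(\sigma d\log k)^{O(d)}$ if $d\le3\ln k$, or (b) $k^2(d\log k)^{O(1)}$ for any $d$.*

**Proof** *The unknown terms.* Drop the terms of $B$ that $U$ annihilates, and write the rest as $\sum_ew_ez_ez_e'$ with $\|Uz_e\|=1$. Then $\sum_ew_e\ge4$. Write $z_e=a_e-c_e$, where the two ends $a_e$ and $c_e$ are supported on distinct single clusters and may be zero. Taking block-diagonal parts gives

$$\sum_ew_e(a_ea_e'+c_ec_e')\preceq I. \tag{6}$$

By Markov's inequality, each of the following conditions fails on terms of total weight at most one:

$$\|Vz_e\|^2\le1,\qquad\|z_e\|^2\le k,\qquad\|Ua_e\|^2+\|Va_e\|^2+\|Uc_e\|^2+\|Vc_e\|^2\le\sigma^2 .$$

Keep the terms that satisfy all three, and scale their weights down to sum to one.

A *slot* is a pair $(i,s)$, where $i$ is a cluster and $s\in\{1,2,4,\dots,2^{\lceil\log_2k\rceil}\}$. Its capacity is $2d/s$. Assign an end $a$ in cluster $i$ to the slot $(i,s)$ with the least $s\ge\|a\|^2$. The weight assigned to a slot is within its capacity. For $s=1$ this is immediate, and for $s>1$ it follows from (6) and $\|a\|^2>s/2$.

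*Greedy packing.* A *candidate* is a vector $z=a-c$ whose ends are placed in slots of their clusters, where an end placed in $(i,s)$ has squared norm at most $3s$. Giving a candidate a weight adds that weight to the load of the slot at each end. Two ends in the same slot load it twice.

Given a family of candidates, repeatedly choose one with no full slot and give it the largest weight the capacities allow. Each choice fills a slot, so $O(p\log k)$ candidates are used.

Call a kept term of $B$ *captured* if some candidate has the same two slots. At termination, each captured term touches a full slot. The captured weight is therefore at most the total capacity of the full slots, which is at most twice the weight packed.

We shall capture weight at least $1/16$. We can then scale the packed weights down to sum to $1/32$, and set $A=\sum_zw_zzz'$. Since $zz'\preceq2aa'+2cc'$, the matrix $A$ is dominated by a block-diagonal matrix whose blocks have trace at most $2\sum_s(2d/s)(3s)$. This gives the bound on $\|A\|$.

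*Candidates in case (b).* For each two slots $(i,s)$ and $(j,t)$ with $i\ne j$, test by symmetric Gaussian elimination whether the form

$$3\|Uz\|^2-\|Vz\|^2-\|a\|^2/s-\|c\|^2/t,\qquad z=a-c,$$

is negative definite. If it is not, elimination produces a nonzero $z$ at which the form is nonnegative. Then $Uz\neq0$, and normalizing $\|Uz\|=1$ gives a candidate with $\|Vz\|^2\le3$. Every kept term is captured, because the form for its slots is nonnegative at $z_e$. Both trace bounds hold with $\chi=32$.

*Candidates in case (a).* For each slot $(i,s)$, consider the norm $(\|Ua\|^2+\|Va\|^2+\|a\|^2/s)^{1/2}$ on cluster $i$. A grid in its Cholesky coordinates gives a $1/10$-net of the ball of radius $\sigma+1$, with $(O(\sigma\sqrt d))^d$ points. Retain the points with $\|a\|^2\le3s$. Rounding the two ends of a kept term gives retained points whose difference $\hat z_e$ satisfies

$$\|U\hat z_e\|\ge0.8,\qquad\|V\hat z_e\|\le1.2 .$$

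Partition $\mathbb R^q$ into cubes of side $4\sqrt q$, with a uniformly random shift. Independently draw a uniform $g\in\{-1,1\}^q$. Two retained points $a,c$ form a candidate if $Va$ and $Vc$ lie in the same cube and $|g'U(a-c)|\ge0.4$. Every candidate has

$$\|Uz\|^2\ge0.16/q,\qquad\|Vz\|^2\le16q^2 .$$

This gives both trace bounds with $\chi=O(q^2)=O(\log^2k)$.

The cubes separate the ends of $\hat z_e$ with probability at most $\|V\hat z_e\|_1/(4\sqrt q)\le0.3$. Since $\mathbb E(g'y)^4\le3\|y\|^4$, the Paley–Zygmund inequality gives $|g'U\hat z_e|\ge0.4$ with probability at least $3/16$. The captured weight is thus at most one and has mean above $1/8$. It is at least $1/16$ with probability at least $1/16$. With high probability, one of $O(\log k)$ trials packs weight at least $1/32$.

The candidates need not be listed. In each occupied cube, sort the points by $g'Ua$. Discard points with full slots from both ends of the list. Pair the two extreme remaining points if their values differ by at least $0.4$, and repeat. When this stops, every candidate in that cube has a full slot. The work is nearly linear in the number of net points, which proves the cost bound. ■

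### A.1. Proof of Lemma 3

Let $N$ be the binomial series of $H^{-1/2}$ in powers of $I-H$, truncated at degree $\lceil r\ln4r\rceil$. The coefficients lie in $[0,1]$, so the remainder has norm at most $1/4$. Hence $\frac34H^{-1/2}\preceq N\preceq H^{-1/2}$. As $N$ commutes with $H$,

$$H\preceq N^{-2}\preceq2H,\qquad\|N\|^2\le r,\qquad I/(2\gamma)\preceq NBN\preceq I. \tag{7}$$

Put $w=12dr(2+\log_2k)$. We choose pairwise matrices $A_0,A_1,\dots$ in turn, with

$$C_t=\frac1w\sum_{l<t}NA_lN,\qquad P_t=\frac{e^{-C_t}}{\operatorname{tr}e^{-C_t}},\qquad Q_t=\frac{e^{C_t}}{\operatorname{tr}e^{C_t}} .$$

Each $A_l$ comes from Lemma 4, so $0\preceq NA_lN\preceq wI$ and $\|C_t\|\le t$.

At step $t$, let $E_\pm$ be Taylor polynomials of $e^{\pm C_t/2}$. Degree $O(t+1)$ ensures that $E_\pm^2$ is within a factor two of $e^{\pm C_t}$. Draw a fresh Gaussian $\Omega:q\times k$ with $q=O(d+\log k)$, and compute

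$$U_0=\frac{\Omega E_-N}{\|\Omega E_-\|_F},\qquad V_0=\frac{\Omega E_+N}{\|\Omega E_+\|_F}.$$

Apply (1) with $\epsilon=1/2$ to each column of $E_\pm$, and to the image under $E_\pm N$ of each two-cluster coordinate subspace. With high probability, for all pair vectors $z$ at once, $\|U_0z\|^2$ and $\|V_0z\|^2$ are within a factor 16 of $z'NP_tNz$ and $z'NQ_tNz$ respectively. In particular, this holds for pair vectors chosen after $\Omega$ is drawn.

By (7), Lemma 4 applies with $U=\sqrt{128\gamma}\,U_0$, $V=V_0/4$ and $\sigma^2=129\gamma r$. Its output $A_t$ satisfies

$$\operatorname{tr}(P_tNA_tN)\ge\frac1{2^{11}\gamma\chi},\qquad\operatorname{tr}(Q_tNA_tN)\le256\chi .$$

We now use the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$. Together with $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, it gives

$$\operatorname{tr}e^{C_{t+1}}\le e^{512\chi/w}\operatorname{tr}e^{C_t},\qquad\operatorname{tr}e^{-C_{t+1}}\le e^{-1/(2^{12}\gamma\chi w)}\operatorname{tr}e^{-C_t}.$$

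Both traces start at $k$. After $\lceil2^{13}\gamma\chi w\ln k\rceil$ steps, the average $\bar A$ of the $A_t$ therefore satisfies

$$\frac{1}{2^{13}\gamma\chi}I\preceq N\bar AN\preceq513\chi I .$$

By (7), the matrix $A=2^{13}\gamma\chi\bar A$ obeys $H\preceq A\preceq\alpha_1H$ with $\alpha_1=O(\gamma\chi^2)$. It is explicit, can be applied in $k\Pi$ operations, and has spectrum in $[1/r,\alpha_1]$.

Apply (2) with $Y=I/\alpha_1$ for $\lceil\alpha_1r\rceil$ steps, and multiply the result by $2/3$. This gives $M$ with $A^{-1}/3\preceq M\preceq A^{-1}$, so we may take $\alpha_0=3\alpha_1$.

The number of steps, the polynomial degrees and $q$ are all polynomial in $\gamma rd\log k$. The stated costs follow from those of Lemma 4. There are $k^{O(1)}$ random steps, so a union bound completes the proof. ■

## Appendix B. Proof of Theorem 2

Let $\langle M\rangle$ be obtained from $M$ by replacing each off-diagonal entry with minus its absolute value. A precision matrix $M$ is walk-summable exactly when $\langle M\rangle\succ0$. Permuting or rescaling the columns of $\Lambda$ does not change the walk-sum radius of $\Lambda'S\Lambda$.

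We use the gap hardness of bounded-degree MAX CUT (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $\Delta$ and $\delta>0$ with the following property. Given a graph with $n$ vertices, edge set $E$ and degrees at most $\Delta$, and a rational $0\le t\le|E|$, it is NP-hard to tell whether some cut leaves at most $t-\delta n$ edges uncut or every cut leaves at least $t$ edges uncut. Taking two disjoint copies of the graph, we may assume that in the first case the cut has equal sides.

### B.1. Construction

Put $\xi=12/5$ and

$$J=\frac15\begin{bmatrix}3&4\\4&-3\end{bmatrix}.$$

Let $s_1,s_2$ be the columns of $I_2$, and $s_3,s_4$ those of $J$. Introduce a cluster $x_i\in\mathbb R^2$ for each vertex, and four scalar clusters $y_1,\dots,y_4$, called hubs. For a small rational constant $0<\varepsilon\le1/(20\Delta)$, let $S$ have quadratic form

$$\sum_i\|x_i\|^2+\beta\sum_ay_a^2-2\sum_{i,a}y_as_a'x_i-2\varepsilon\sum_{ij\in E}x_i'Jx_j,\qquad\beta=\xi^2\Big(\frac n2+\varepsilon\big(|E|+\tfrac25t\big)\Big).$$

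Let $R=I-D^{-1/2}SD^{-1/2}$. Give each hub the norm $|y|$, and each other cluster the norm $1.1\beta^{-1/2}\sum_a|s_a'x|$. The matrix $J$ permutes the $s_a$, and $\sum_b|s_b's_a|=\xi$. Hence $\sum_j\|R_{ji}x\|_j/\|x\|_i$ is at most $1/1.1+\varepsilon\Delta<1$ at a vertex, and at most $1.1n\xi/\beta<1$ at a hub. It follows that $S$ is positive definite and cluster walk-summable.

Let $v$ equal one on the hubs and $\xi$ elsewhere. Suppose that $\Lambda$ is one on the hubs and orthogonal on each other cluster, with the first column of $\Lambda_{ii}$ at angle $\theta_i$. Put

$$\omega=\arctan(4/3),\qquad\psi(\theta)=|\cos\theta|+|\sin\theta|,\qquad\varphi(\theta)=\psi(\theta)+\psi(\theta-\omega).$$

Since $J$ sends angle $\theta$ to $\omega-\theta$, direct substitution gives

$$v'\langle\Lambda'S\Lambda\rangle v=-4\xi\sum_i(\varphi(\theta_i)-\xi)+4\varepsilon\xi^2\Big(|E|+\tfrac25t-\sum_{ij\in E}\psi(\theta_i+\theta_j-\omega)\Big). \tag{8}$$

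Angles in $\{0,\omega\}$ modulo $\pi/2$ define a cut. For such angles $\varphi(\theta_i)=\xi$, and the edge term is $1$ on a cut edge and $7/5$ on an uncut edge. If $u$ edges are uncut, (8) equals

$$\tfrac85\varepsilon\xi^2(t-u). \tag{9}$$

### B.2. Graphs with No Good Cut

On each of $[0,\omega]$ and $[\omega,\pi/2]$, the function $\varphi$ equals $\xi$ at the endpoints and has second derivative $-\varphi\le-2$. Both intervals are longer than $0.6$. Therefore $\varphi(\theta)-\xi$ is at least $0.3$ times the distance from $\theta$ to $\{0,\omega\}$ modulo $\pi/2$.

The function $\psi$ is 1-Lipschitz and $\varepsilon\xi\Delta<0.3$. So rounding every angle to the nearest such value cannot decrease (8). By (9), the expression (8) is nonpositive for all orthogonal blocks.

Now let a block be any invertible matrix. Rescale its columns $g_1,g_2$, with signs, so that they have equal length and $\|g_1-g_2\|^2=2\le\|g_1+g_2\|^2$. With $h=\sqrt2/\|g_1+g_2\|\le1$, the vectors

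$$u_\pm=\tfrac12\big(h(g_1+g_2)\pm(g_1-g_2)\big)$$

are orthonormal. For every vector $x$,

$$|x'u_+|+|x'u_-|=\max\{h|x'(g_1+g_2)|,\,|x'(g_1-g_2)|\}\le|x'g_1|+|x'g_2| .$$

The diagonal block contributes $2\xi^2$ to $v'\langle\Lambda'S\Lambda\rangle v$ in either basis. Replacing $(g_1,g_2)$ by $(u_+,u_-)$, one cluster at a time, thus cannot decrease this quantity. It was therefore nonpositive to begin with, and $\Lambda'S\Lambda$ is not walk-summable.

### B.3. Graphs with a Good Cut

Take $\Lambda_{ii}=I_2$ on one side of the balanced cut and $\Lambda_{ii}=J$ on the other. For $f\in\mathbb R^k$, write the quadratic form of $\langle\Lambda'S\Lambda\rangle$ at the entrywise product of $v$ and $f$ as $\mathcal E_0(f)+\varepsilon\mathcal E_1(f)$, with neither form depending on $\varepsilon$.

At $\varepsilon=0$ the matrix annihilates $v$. Indeed, a non-hub row gives $\xi-(1+\frac35+\frac45)=0$, and a hub row gives $\frac n2\xi^2-\frac n2\xi(1+\frac75)=0$. So $\mathcal E_0$ is a weighted sum of squared differences along the edges of a graph. The edge weights exceed one, each non-hub variable is adjacent to three hubs, and any two hubs have at least $n/2$ common neighbors.

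Put $\|f\|_*^2=n\sum_{\text{hubs}}f_a^2+\sum_{\text{others}}f_a^2$. Write $f=\bar f+g$, where $\bar f$ is constant and agrees with $f$ at the first hub. The adjacency properties give $\|g\|_*^2\le C\mathcal E_0(f)$, where $C$ denotes constants that depend only on $\Delta$. The bilinear form of $\mathcal E_1$ has norm at most $C$ with respect to $\|\cdot\|_*$. By (9), $\mathcal E_1(\bar f)\ge\delta\|\bar f\|_*^2$. Hence

$$\mathcal E_0(f)+\varepsilon\mathcal E_1(f)\ge\frac{\|g\|_*^2}{C}+\varepsilon\big(\delta\|\bar f\|_*^2-2C\|\bar f\|_*\|g\|_*-C\|g\|_*^2\big).$$

For a sufficiently small $\varepsilon$, depending only on $\Delta$ and $\delta$, the right side is at least a positive constant times $\|f\|_*^2$. The diagonal part of the form is at most $C\|f\|_*^2$. The walk-sum radius is therefore at most $1-c_0$ for a constant $c_0>0$.

It remains to make the blocks positive definite. Let $\Gamma$ be block-diagonal, with entry one on each hub and the block

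$$\Gamma_0=\begin{bmatrix}2&1\\1&1\end{bmatrix}$$

on each other cluster. The reduction outputs $\Gamma^{-1}S\Gamma^{-1}$. This preserves cluster walk-summability and the conclusion of Section B.2. The two bases used above become $\Gamma_0$ and $\Gamma_0J$. The first is positive definite. Swapping and rescaling the columns of the second gives

$$\begin{bmatrix}5&1\\1&7/10\end{bmatrix},$$

which is also positive definite. ■
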